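\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=3cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\ROPT}{RPOPT}

\title{Random projection of linear inequalities with two-sided guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random projection replaces the linear constraints of a convex program by $k$ random combinations. Dey and Xu proved that a Gaussian projection of inequalities approximately preserves the dual bound, and asked when the primal bound can be preserved as well with vanishing error. We show that this is possible under the hypotheses of their theorem. Our projection is a centered hashing matrix with a shifted right-hand side. Up to logarithms of $k$, its error decays as $k^{-1/3}$, with no explicit dependence on the number of constraints or variables. The exponent $1/3$ is optimal among all aggregations chosen without knowledge of the objective. We also determine the optimal rate, up to a logarithm, for aggregations that always give a relaxation. For the Gaussian projection itself, we remove the $\ell_1$-norm of the multiplier and the $\gamma_1$-functional from the bound of Dey and Xu, and obtain the sharp leading constant.
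\end{abstract}

\section{Introduction}

We are given a convex program with $m$ linear inequalities,
\begin{equation}\label{eq:prob}
\begin{aligned}
\OPT_{\le}:=\inf_x\quad & f(x)\\
\text{s.t.}\quad & Ax\le b,\\
& x\in S.
\end{aligned}
\end{equation}
Here $f:\R^n\to\R$ is convex, $S\subseteq\R^n$ is closed and convex, and $A\in\R^{m\times n}$. Let $\lambda_\star\ge0$ be an optimal dual multiplier, and let $\rho>0$ be an upper bound on $\|Ax-b\|_2$ over $S$. We wish to replace $Ax\le b$ by $k\ll m$ aggregated inequalities, chosen without looking at $f$. An aggregation \emph{preserves the primal bound} if the new optimal value is at most $\OPT_\le$. It \emph{preserves the dual bound} with error $\epsilon$ if the new value is at least $\OPT_\le-\epsilon$.

For equality constraints the primal bound is automatic. Vu, Poirion and Liberti \cite{VPL} proved the dual bound for linear programs, and related results cover quadratic and conic programs \cite{DLPV,LPV}. Recent work \cite{rank} relates the loss in the dual reduction, which restricts the variables to a random subspace, to the rank of the constraint matrix. Inequalities were first aggregated at random by Poirion, Louren\c{c}o and Takeda \cite{PLT}, using the entrywise square of a Gaussian matrix. This gives a relaxation. Their estimate \cite[Proposition 4.1]{PLT} grows linearly with the $\ell_1$-norms of the columns of $A$, and involves the ratio of the largest to the smallest entry of the multiplier.

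The closest work is that of Dey and Xu \cite{DX}, who combine Lagrangian duality with generic chaining. Let $G\in\R^{k\times m}$ have independent $N(0,1/k)$ entries, and let $\ROPT_G(k)$ be the value of \eqref{eq:prob} with $GAx\le Gb$ in place of $Ax\le b$. Their Theorem 3.4 gives $\ROPT_G(k)\ge\OPT_\le-\epsilon$ with probability at least $1-Ce^{-cu}$, where
\begin{equation}\label{eq:DX}
\epsilon\lesssim(\|\lambda_\star\|_1+\|\lambda_\star\|_2)
\left[\frac{\gamma_2(AS,\|\cdot\|_2)+\rho\sqrt u}{\sqrt k}
+\frac{\gamma_1(AS,\|\cdot\|_2)+\rho u}{k}\right]
\end{equation}
for the choice $\rho=\sup_S\|Ax\|_2+\|b\|_2$. The chaining functionals $\gamma_p$ are recalled in Section~\ref{sec:prelim}. This guarantee is one-sided, and the projected problem can be infeasible with probability $1-2^{-k}$. Dey and Xu recover a primal bound at the price of a bias that does not decrease with $k$. They leave open when both bounds can be preserved with vanishing error.

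Our main result shows that no further assumption on $S$ or $f$ is needed. For $u\ge1$, put
\begin{equation}\label{eq:Gamma}
\Gamma_2:=\gamma_2(AS,\|\cdot\|_2)+\rho\sqrt u,\qquad
\Gamma:=\gamma_2(AS,\|\cdot\|_2)+\gamma_1(AS,\|\cdot\|_\infty)+\rho u .
\end{equation}
We construct an aggregation with at most $k$ rows, using only $m$, $k$, $\rho$ and $u$. With probability at least $1-9e^{-u}$, its value $\ROPT_c(k)$ satisfies
\begin{equation}\label{eq:main}
\begin{gathered}
\OPT_\le-\epsilon\le\ROPT_c(k)\le\OPT_\le,\\
\epsilon\lesssim\|\lambda_\star\|_2\,\Gamma_2\sqrt{\frac{\log k}{k}}
+\|\lambda_\star\|_{3/2}\left(\frac{\rho^2\,\Gamma\,(u+\log k)\log k}{k}\right)^{1/3}.
\end{gathered}
\end{equation}
Neither $m$ nor $n$ appears. Since $\|\lambda_\star\|_{3/2}\le\|\lambda_\star\|_1$ and $\gamma_1(AS,\|\cdot\|_\infty)\le\gamma_1(AS,\|\cdot\|_2)$, the error is controlled by the parameters already present in \eqref{eq:DX}. For instance, let $AS-b$ lie in the unit ball of an $n$-dimensional subspace, and fix $u$. Then \eqref{eq:main} gives $\epsilon\lesssim\|\lambda_\star\|_{3/2}\sqrt{n\log k/k}$ whenever $k\log k\le n^2$.

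The cube root cannot be avoided. We exhibit linear programs over a simplex on which \eqref{eq:main} is $O(k^{-1/3}\log k)$, while every aggregation has error $\Omega(k^{-1/3})$, whatever its weights and right-hand sides. Preserving both bounds is therefore strictly harder for inequalities than for equalities, where the rate is $k^{-1/2}$.

Two further results complete the picture; see Table~\ref{tab}. First, if $\|Ax-b\|_1\le R$ on $S$, a $0/1$ version of our matrix always gives a relaxation and has error $O(\|\lambda_\star\|_2\sqrt{R\,\Gamma\log k/k})$. The factor $\sqrt{R/k}$ is necessary for such aggregations. Second, for the Gaussian projection we improve \eqref{eq:DX} to
\begin{equation}\label{eq:gauss}
\epsilon\le\|\lambda_\star\|_2\,\frac{w(AS)+2\rho\sqrt u}{\sqrt{k/2-1}},
\end{equation}
where $w(AS)\asymp\gamma_2(AS,\|\cdot\|_2)$ is the Gaussian width. This holds for all objectives at once, and its leading constant is sharp.

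\begin{table}[ht]
\centering
\caption{Errors for $k$ aggregated inequalities. Logarithms of $k$ are omitted in the last two rows, and $u$ is fixed.}\label{tab}
\smallskip
\small
\begin{tabular}{llll}
\toprule
Projection & Bounds & Error & Optimality\\
\midrule
Gaussian \cite{DX} & dual &
$\|\lambda_\star\|_1\bigl(\Gamma_2/\sqrt k+\gamma_1(AS,\|\cdot\|_2)/k\bigr)$ & \\
Gaussian (Thm.~\ref{thm:gauss}) & dual &
$\|\lambda_\star\|_2\Gamma_2/\sqrt k$ & Rem.~\ref{rem:sharp}\\
Centered hashing (Thm.~\ref{thm:main}) & both &
$\|\lambda_\star\|_2\Gamma_2/\sqrt k+\|\lambda_\star\|_{3/2}(\rho^2\Gamma/k)^{1/3}$ & Thm.~\ref{thm:lb}\\
$0/1$ hashing (Thm.~\ref{thm:relax}) & both &
$\|\lambda_\star\|_2\sqrt{R\Gamma/k}$ & Thm.~\ref{thm:lbrelax}\\
\bottomrule
\end{tabular}
\end{table}

Several ingredients come from earlier work. Building a nonnegative multiplier and bounding its error by mixed-tail chaining is the method of \cite{DX}. Our matrix consists of Count-Min tables \cite{CM}. Subtracting the expected bucket load is known in that setting \cite{DR}, and so is treating each magnitude at its own sampling rate \cite{IW}. The lower bounds adapt the covering argument for cover-free families \cite{EFF}. Their use of a flat vector recalls the lower bounds of \cite{INW} for frequency estimation with one-sided error. Finally, \eqref{eq:gauss} is an application of Gordon's proof of the escape theorem \cite{Gor88}. Han and Ren \cite{HR} use the same comparison to locate the phase transition for Gaussian preimages of cones.

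Section~\ref{sec:prelim} collects the probabilistic tools and defines the projection. Section~\ref{sec:guar} proves the guarantees and the lower bounds, and Section~\ref{sec:concl} lists what remains open.

\section{Preliminary results and notation}\label{sec:prelim}

The symbols $\lesssim$ and $\asymp$ hide universal constants. We write $e_i$ for the unit vectors, $\one$ for the all-ones vector, and $\one_I$ for the indicator vector of a set $I$. An infeasible problem has value $+\infty$. Throughout, $k\ge4$, $u\ge1$, and the set of residuals
\[
T:=AS-b
\]
is nonempty and bounded, as is needed for \eqref{eq:DX} to be finite. We fix $0<\rho\le R$ with $\|t\|_2\le\rho$ and $\|t\|_1\le R$ for all $t\in T$.

\subsection{Random processes and chaining functionals}

For a metric $d$, let
\[
\gamma_p(T,d):=\inf\sup_{t\in T}\sum_{j\ge0}2^{j/p}d(t,T_j).
\]
The infimum runs over subsets $T_j\subseteq T$ with $|T_0|=1$ and $|T_j|\le2^{2^j}$. With $g$ a standard Gaussian vector, put
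\[
w(T):=\E\sup_{t\in T}\ip gt,\qquad
\mathcal E(T):=\gamma_2(T,\|\cdot\|_2)+\gamma_1(T,\|\cdot\|_\infty).
\]
These quantities are translation invariant. Thus $\Gamma=\mathcal E(T)+\rho u$ and $\rho\le\Gamma_2\le\Gamma$.

\begin{lem}[Talagrand \cite{Tal94,Tal05}]\label{lem:tal}
We have $w(T)\asymp\gamma_2(T,\|\cdot\|_2)$. If $\xi$ has independent coordinates with density $e^{-|s|}/2$, then $\E\sup_{t\in T}\ip\xi t\asymp\mathcal E(T)$.
\end{lem}

\begin{lem}[Dirksen {\cite[Theorem 3.5]{Dir}}]\label{lem:dir}
Suppose that $\P\bigl(|X_t-X_s|>\sqrt v\,d_2(t,s)+v\,d_1(t,s)\bigr)\le2e^{-v}$ for all $s,t\in T$ and $v\ge0$. Fix $t_0\in T$. With probability at least $1-e^{-u}$,
\[
\sup_{t\in T}|X_t-X_{t_0}|\lesssim\gamma_2(T,d_2)+\gamma_1(T,d_1)
+\sqrt u\operatorname{diam}(T,d_2)+u\operatorname{diam}(T,d_1).
\]
\end{lem}

\begin{lem}[Gordon \cite{Gor85,Gor88}; see also \cite{TOH}]\label{lem:gordon}
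Let $K\subseteq\R^m$ and $Y\subseteq\{y\in\R^k:\|y\|_2=1\}$ be nonempty and compact, and let $\psi:K\to\R$ be continuous. Let $\Phi\in\R^{k\times m}$, $g\in\R^m$, $h\in\R^k$ and $z\in\R$ have independent standard normal entries. Then
\[
\min_{t\in K}\max_{y\in Y}\bigl\{\ip y{\Phi t}+z\|t\|_2+\psi(t)\bigr\}
\]
stochastically dominates $\min_{t\in K}\max_{y\in Y}\{\|t\|_2\ip hy+\ip gt+\psi(t)\}$.
\end{lem}

The next two lemmas are routine and are proved in Appendix~\ref{app}.

\begin{lem}\label{lem:widths}
\emph{(a)} $\mathcal E(T)\lesssim\sqrt{\log(2m)}\,w(T)$.

\emph{(b)} If $T$ is the convex hull of $N$ points, then $w(T)\lesssim\rho\sqrt{\log(2N)}$ and $\mathcal E(T)\lesssim\rho\log(2N)$.

\emph{(c)} $\Gamma_2\lesssim\sqrt{R\Gamma}$.
\end{lem}

\begin{lem}\label{lem:counts}
\emph{(a)} If $X$ is a sum of independent variables with values in $[0,\beta]$, then $X\le2\E X+\beta u$ with probability at least $1-e^{-u}$.

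\emph{(b)} Let $V\in\R^m$ have independent coordinates, each a finite sum of independent Bernoulli variables, with $\E V_i\le\nu$. With probability at least $1-3e^{-u}$,
\[
\sup_{t\in T}|\ip{V-\E V}t|\lesssim\sqrt\nu\,\Gamma_2+\Gamma .
\]
\end{lem}

\subsection{Random projection by hashing}\label{sec:hash}

Let $L\ge1$ be the largest integer with $2L\,2^L\le k$, and put $r:=2^L$. Maximality gives $r\ge k/(4\log_2k)$. For $\ell=1,\dots,2L$, let $p_\ell:=2^{-\ell}$ and draw a block $W_\ell\in\{0,1\}^{r\times m}$ as follows.
\begin{itemize}
\item If $\ell\le L$, split the $r$ rows into $rp_\ell$ \emph{tables} of $1/p_\ell$ rows each. Each column has a single one in each table, in a uniformly random row.
\item If $\ell>L$, the $r$ rows form one table. With probability $rp_\ell$ a column has a single one, in a uniformly random row. Otherwise the column is zero.
\end{itemize}
The choices for different pairs (table, column) are independent, within and across blocks. In particular, each row of $W_\ell$ has independent Bernoulli$(p_\ell)$ entries.

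Stack the blocks into a matrix $W$ with $2Lr\le k$ rows. Define $\overline W:=W-\E W$ and a shift vector $d$ by
\[
d_j:=\rho\sqrt{2vp_\ell}\quad\text{for each row $j$ of block $\ell$},\qquad\text{where } v:=u+\log k.
\]
The two projected problems are
\begin{align}
\ROPT_c(k)&:=\inf\{f(x):\ \overline WAx\le\overline Wb+d,\ x\in S\},\label{eq:pc}\\
\ROPT_+(k)&:=\inf\{f(x):\ WAx\le Wb,\ x\in S\}.\label{eq:pp}
\end{align}

The useful feature of $\overline W$ is that its entries are skewed. A row of density $p$ has entries $1-p$ and $-p$. On a fixed residual $t\le0$ it is unlikely to be much larger than $\rho\sqrt p$, so a small shift protects feasible points. Yet a violated constraint hashed to this row enters with weight close to one. Lowering $p$ reduces the shift, but leaves fewer rows containing each constraint. Balancing these two effects produces the cube root.

\section{Guarantees of random projection}\label{sec:guar}

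As in \cite{DX}, we assume strong duality: $\OPT_\le$ is finite, and some $\lambda_\star\ge0$ satisfies
\[
\OPT_\le=\inf_{x\in S}\{f(x)+\ip{\lambda_\star}{Ax-b}\}.
\]
Consequently,
\begin{equation}\label{eq:dual}
f(x)\ge\OPT_\le-\ip{\lambda_\star}{Ax-b}\qquad\text{for all }x\in S.
\end{equation}
To preserve the dual bound, it therefore suffices to bound $\ip{\lambda_\star}t$ from above over all $t\in T$ that satisfy the projected constraints.

\subsection{Preservation of dual bounds under Gaussian projection}

We first show that Gaussian inequalities force the whole residual to be small.

\begin{lem}\label{lem:gauss}
With probability at least $1-e^{-u}$, every $t\in T$ with $Gt\le0$ satisfies
\[
\|t\|_2\le\delta_k:=\frac{w(T)+2\rho\sqrt u}{\sqrt{k/2-1}}.
\]
\end{lem}

\begin{proof}
Passing to the closure, assume that $T$ is compact. Let $\Phi:=\sqrt k\,G$, let $Y$ be the set of nonnegative unit vectors in $\R^k$, and put $\phi(q):=\max_{y\in Y}\ip yq$. The function $\phi$ is $1$-Lipschitz. It is nonpositive if $q\le0$, and otherwise equals the norm $\|q^+\|_2$ of the positive part.

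Let $a:=\E\phi(h)$ for a standard Gaussian $h\in\R^k$. Then $a\ge\E h_1=0$ and $\E\phi(h)^2\ge\E\|h^+\|_2^2=k/2$. The Gaussian Poincar\'e inequality gives $\operatorname{Var}\phi(h)\le1$. Hence
\[
a\ge\sqrt{k/2-1},\qquad \E(a-\phi(h))^+=\tfrac12\E|\phi(h)-a|\le\tfrac12 .
\]
Define $F(\Phi):=\min_{t\in T}\{\phi(\Phi t)-a\|t\|_2\}$. Jensen's inequality in the variable $z$, followed by Lemma~\ref{lem:gordon}, gives
\begin{align*}
\E F(\Phi)&\ge\E\min_{t\in T}\{\phi(\Phi t)+z\|t\|_2-a\|t\|_2\}\\
&\ge\E\min_{t\in T}\{(\phi(h)-a)\|t\|_2+\ip gt\}\ \ge\ -\rho/2-w(T).
\end{align*}
The function $F$ is $\rho$-Lipschitz in the Frobenius norm. By Gaussian concentration, with probability at least $1-e^{-u}$,
\[
F(\Phi)\ge-w(T)-\rho/2-\rho\sqrt{2u}\ge-w(T)-2\rho\sqrt u .
\]
If $t\in T$ and $Gt\le0$, then $F(\Phi)\le-a\|t\|_2$, and the claim follows.
\end{proof}

Let $\OPT_=$ be the value of \eqref{eq:prob} with $Ax=b$ in place of $Ax\le b$.

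\begin{thm}\label{thm:gauss}
With probability at least $1-e^{-u}$, simultaneously for all objectives $f$ satisfying strong duality,
\[
\ROPT_G(k)\ge\OPT_\le-\|\lambda_\star\|_2\,\frac{w(AS)+2\rho\sqrt u}{\sqrt{k/2-1}}.
\]
If $S$ is compact, then $\ROPT_G(k)\to\OPT_=$ in probability as $k\to\infty$. In that case, the Gaussian projection preserves both bounds with vanishing error if and only if $\OPT_\le=\OPT_=$.
\end{thm}

\begin{proof}
The first claim follows from \eqref{eq:dual}, the Cauchy--Schwarz inequality and Lemma~\ref{lem:gauss}, whose event does not involve $f$. On the same event,
\[
\inf\{f(x):x\in S,\ \|Ax-b\|_2\le\delta_k\}\le\ROPT_G(k)\le\OPT_= .
\]
Take $u=\log k$, so that $\delta_k\to0$. Since $S$ is compact and $f$ is continuous, the left side tends to $\OPT_=\in\R\cup\{+\infty\}$.
\end{proof}

\begin{rem}\label{rem:sharp}
The leading constant cannot be reduced. Fix $u$ and $\eta\in(0,1)$, and let $a:=(1-\eta)\sqrt{2k}$. Take $S=[0,a]\times\{y\in\R^{k^2}:\|y\|_2\le1\}$, $A=I$, $b=0$, $\rho=a+1$ and $f(x)=-x_1$. Then $\OPT_\le=0$, $\lambda_\star=e_1$, and the error in Theorem~\ref{thm:gauss} is $(1+o(1))\sqrt{2k}$.

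Write $\sqrt k\,G=[\,h\ \ \Phi'\,]$, and let $y$ be the minimum-norm solution of $\Phi'y=-ah^+$. In probability, $\|h^+\|_2=(1+o(1))\sqrt{k/2}$, and the smallest singular value of the $k\times k^2$ matrix $\Phi'$ is $(1+o(1))k$ \cite{Ver}. So $\|y\|_2\le1$ with probability tending to one. The point $(a,y)$ is then feasible for the projected problem, and the error is at least $(1-\eta)\sqrt{2k}$.
\end{rem}

\subsection{Simultaneous preservation of primal and dual bounds}

We now turn to the matrices of Section~\ref{sec:hash}. The primal side rests on the well-known sub-Gaussian lower tail of sums of nonnegative variables \cite{Mau}.

\begin{lem}\label{lem:primal}
If $t\le0$ and $\|t\|_2\le\rho$, then $\P(\overline Wt\le d)\ge1-e^{-u}$.
\end{lem}

\begin{proof}
Consider a row $j$ of density $p$, and let $s\ge0$. Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$,
\[
\E e^{sW_{ji}t_i}\le1+spt_i+s^2pt_i^2/2\le\exp(spt_i+s^2pt_i^2/2).
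\]
By independence, $\E\exp(s(\overline Wt)_j)\le\exp(s^2p\rho^2/2)$. Chernoff's bound gives $\P((\overline Wt)_j>d_j)\le e^{-v}=e^{-u}/k$. There are at most $k$ rows.
\end{proof}

For the dual side we construct a multiplier that depends nonlinearly on the original one. Fix $\lambda\in\R^m_+\setminus\{0\}$ and $\theta\ge\|\lambda\|_\infty$. Expand each $\lambda_i/\theta\in[0,1]$ in binary, and let $I_\ell$ be the set of indices whose $\ell$-th digit is one. Then
\begin{equation}\label{eq:binary}
\lambda=\theta\sum_{\ell=1}^{2L}p_\ell\one_{I_\ell}+\tau,\qquad
0\le\tau_i\le\min\{\lambda_i,\theta/r^2\}.
\end{equation}
For $q\ge1$ the function $y\mapsto y^q$ is superadditive on $\R_+$, so
\begin{equation}\label{eq:levels}
\sum_\ell|I_\ell|\,p_\ell^q\le(\|\lambda\|_q/\theta)^q .
\end{equation}
Let $J_\ell$ be the set of rows of block $\ell$ that have a one in some column of $I_\ell$. Define
\[
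N_\ell:=|J_\ell|,\qquad \sigma:=\theta/r,\qquad
\mu:=\sigma\,\one_{J_1\cup\dots\cup J_{2L}}\ge0.
\]
Thus block $\ell$ is responsible for the $\ell$-th digit of $\lambda/\theta$. The parameter $\theta$ occurs only in the analysis.

\begin{lem}\label{lem:cert}
Suppose that $u\le r$. Define $\zeta\in\R^m$ by
\begin{equation}\label{eq:decomp}
W^\top\mu=\lambda-\tau+\sigma\sum_\ell N_\ell p_\ell(\one-\one_{I_\ell})+\zeta .
\end{equation}
With probability at least $1-8e^{-u}$,
\begin{align}
\sum_\ell N_\ell p_\ell^{\alpha}&\le2r\left(\frac{\|\lambda\|_{1+\alpha}}{\theta}\right)^{1+\alpha}+\frac u{r^\alpha}
\qquad\text{for }\alpha\in\{\tfrac12,1\},\label{eq:load}\\
\sup_{t\in T}|\ip\zeta t|&\lesssim\frac{\|\lambda\|_2\Gamma_2}{\sqrt r}+\sigma\Gamma .\label{eq:noise}
\end{align}
\end{lem}

\begin{proof}
Put $Y_{\ell i}:=\sum_{j\in J_\ell}W_{ji}$, so that $(W^\top\mu)_i=\sigma\sum_\ell Y_{\ell i}$.

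First let $i\in I_\ell$. Every one in column $i$ of $W_\ell$ lies in a row of $J_\ell$, so $Y_{\ell i}$ is the full column sum. It equals $rp_\ell$ if $\ell\le L$, and is Bernoulli$(rp_\ell)$ if $\ell>L$. These variables are independent. Each row of $J_\ell$ is counted by at least one of them, so
\[
\sum_\ell N_\ell p_\ell^\alpha\le\sum_\ell\sum_{i\in I_\ell}p_\ell^\alpha Y_{\ell i}.
\]
The right side has mean $r\sum_\ell|I_\ell|p_\ell^{1+\alpha}$. Its terms with $\ell\le L$ are deterministic, and the others lie in $[0,r^{-\alpha}]$. Lemma~\ref{lem:counts}(a) and \eqref{eq:levels} give \eqref{eq:load} for both values of $\alpha$, except with probability $2e^{-u}$.

Next let $i\notin I_\ell$. Let $\mathcal F$ be generated by the columns of $W_\ell$ indexed by $I_\ell$, over all $\ell$. The sets $J_\ell$ are $\mathcal F$-measurable, and the remaining columns of the blocks are independent of $\mathcal F$. Given $\mathcal F$, each table of block $\ell$ contributes one Bernoulli variable to $Y_{\ell i}$, indicating whether column $i$ hits $J_\ell$ in that table. These variables are conditionally independent over all tables and columns, and $\E[Y_{\ell i}\mid\mathcal F]=N_\ell p_\ell$.

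Now define
\[
U_i:=\sum_{\ell>L:\ i\in I_\ell}Y_{\ell i},\qquad V_i:=\sum_{\ell:\ i\notin I_\ell}Y_{\ell i}.
\]
By \eqref{eq:binary}, $\sigma\sum_{\ell:\,i\in I_\ell}rp_\ell=\lambda_i-\tau_i$. Comparing with \eqref{eq:decomp}, we find
\[
\zeta=\sigma(U-\E U)+\sigma(V-\E[V\mid\mathcal F]).
\]
Here $\E U_i\le r\sum_{\ell>L}2^{-\ell}\le1$ and $\E[V_i\mid\mathcal F]\le\nu:=\sum_\ell N_\ell p_\ell$. Apply Lemma~\ref{lem:counts}(b) to $U$, and to $V$ conditionally on $\mathcal F$. Since $\Gamma_2\le\Gamma$, except with probability $6e^{-u}$ we get
\[
\sup_{t\in T}|\ip\zeta t|\lesssim\sigma\sqrt\nu\,\Gamma_2+\sigma\Gamma .
\]
Finally, \eqref{eq:load} with $\alpha=1$ and $u\le r$ give $\sigma\sqrt\nu\le\sqrt{2/r}\,\|\lambda\|_2+\sigma$. This proves \eqref{eq:noise}.
\end{proof}

\begin{thm}\label{thm:main}
With probability at least $1-9e^{-u}$,
\[
\OPT_\le-\epsilon\le\ROPT_c(k)\le\OPT_\le,
\]
where, with $\Gamma_2$ and $\Gamma$ as in \eqref{eq:Gamma},
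\[
\epsilon\lesssim\|\lambda_\star\|_2\,\Gamma_2\sqrt{\frac{\log k}{k}}
+\|\lambda_\star\|_{3/2}\left(\frac{\rho^2\,\Gamma\,(u+\log k)\log k}{k}\right)^{1/3}.
\]
\end{thm}

\begin{proof}
For the primal bound, take a minimizing sequence of feasible points of \eqref{eq:prob}. By Lemma~\ref{lem:primal}, each term is feasible for \eqref{eq:pc} with probability at least $1-e^{-u}$. By the reverse Fatou lemma, with probability at least $1-e^{-u}$ infinitely many terms are feasible. Then $\ROPT_c(k)\le\OPT_\le$.

For the dual bound, fix any $\lambda\ge0$, and put $\Lambda:=\|\lambda\|_{3/2}$ and $\delta:=\Lambda(\rho^2v\Gamma/r)^{1/3}$. We claim that, with probability at least $1-8e^{-u}$,
\begin{equation}\label{eq:claim}
\ip\lambda t\lesssim\frac{\|\lambda\|_2\Gamma_2}{\sqrt r}+\delta
\qquad\text{for all $t\in T$ with $\overline Wt\le d$.}
\end{equation}
Since $r\gtrsim k/\log k$, the theorem follows from this claim with $\lambda=\lambda_\star$ and \eqref{eq:dual}.

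If $\lambda=0$ or $v\Gamma\ge\rho r$, then $\ip\lambda t\le\Lambda\rho\le\delta$ on all of $T$. So assume that $\lambda\ne0$ and $v\Gamma<\rho r$. Since $\Gamma\ge\rho$, we have $u\le v\le r$. Choose
\[
\kappa:=\left(\frac{\rho r\sqrt v}{\Gamma}\right)^{2/3},\qquad\theta:=\kappa\Lambda .
\]
Then $\kappa\ge1$, so $\theta\ge\|\lambda\|_\infty$. Moreover,
\begin{equation}\label{eq:params}
\kappa^{3/2}\le vr,\qquad
\delta=\sigma\Gamma=\rho\Lambda\sqrt{v/\kappa}=\rho\sqrt v\,\theta\kappa^{-3/2}.
\end{equation}
We work on the event of Lemma~\ref{lem:cert}. Since $(\E W)^\top\mu=\sigma\sum_\ell N_\ell p_\ell\one$, centering removes the multiple of $\one$ from \eqref{eq:decomp}:
\[
\lambda=\overline W^\top\mu+\tau+\sigma\sum_\ell N_\ell p_\ell\one_{I_\ell}-\zeta .
\]
Let $t\in T$ satisfy $\overline Wt\le d$. Using $\mu\ge0$ and $\|t\|_2\le\rho$, we obtain
\begin{equation}\label{eq:four}
\ip\lambda t\le\ip\mu d+\rho\|\tau\|_2
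+\rho\sigma\sum_\ell N_\ell p_\ell\sqrt{|I_\ell|}+|\ip\zeta t|.
\end{equation}

For the first term, we use \eqref{eq:load} with $\alpha=1/2$, then \eqref{eq:params}, $\rho u\le\Gamma$ and $v\le r$:
\[
\ip\mu d=\rho\sqrt{2v}\,\sigma\sum_\ell N_\ell\sqrt{p_\ell}
\le\rho\sqrt{2v}\left(2\theta\kappa^{-3/2}+\frac{\sigma u}{\sqrt r}\right)\le3\sqrt2\,\delta .
\]

For the second term, \eqref{eq:binary} and \eqref{eq:params} give
\[
\|\tau\|_2^2\le\|\tau\|_\infty^{1/2}\Lambda^{3/2}
\le\frac{\sqrt\kappa\,\Lambda^2}{r}\le\frac{v\Lambda^2}{\kappa},
\]
so $\rho\|\tau\|_2\le\delta$.

For the third term, we distinguish two kinds of blocks. If $|I_\ell|p_\ell\le1$, then $N_\ell p_\ell\sqrt{|I_\ell|}\le N_\ell\sqrt{p_\ell}$. If $|I_\ell|p_\ell>1$, then $N_\ell\le r$ gives $N_\ell p_\ell\sqrt{|I_\ell|}\le r|I_\ell|p_\ell^{3/2}$. By \eqref{eq:levels}, the third term is therefore at most $\ip\mu d+\rho\theta\kappa^{-3/2}\lesssim\delta$.

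By \eqref{eq:noise} and $\sigma\Gamma=\delta$, the last term is $\lesssim\|\lambda\|_2\Gamma_2/\sqrt r+\delta$. Inserting the four estimates into \eqref{eq:four} proves \eqref{eq:claim}.
\end{proof}

\begin{rem}
Solutions of the projected problem are also nearly feasible. Apply \eqref{eq:claim} to $\lambda=e_1,\dots,e_m$. With probability at least $1-8me^{-u}$, every feasible point $x$ of \eqref{eq:pc} satisfies
\[
\max_i\,(Ax-b)_i\lesssim\Gamma_2/\sqrt r+(\rho^2v\Gamma/r)^{1/3}.
\]
\end{rem}

Without centering, the same multiplier handles the relaxation \eqref{eq:pp}.

\begin{thm}\label{thm:relax}
We always have $\ROPT_+(k)\le\OPT_\le$. With probability at least $1-8e^{-u}$,
\[
\OPT_\le-\ROPT_+(k)\lesssim\|\lambda_\star\|_2\sqrt{\frac{R\,\Gamma\log k}{k}}.
\]
\end{thm}

\begin{proof}
The first claim holds because $W\ge0$. Put $\lambda:=\lambda_\star$ and $\delta:=\|\lambda\|_2\sqrt{R\Gamma/r}$. If $\lambda=0$ or $R\Gamma\ge\rho^2r$, then $\ip\lambda t\le\delta$ on $T$, and \eqref{eq:dual} finishes the proof.

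Otherwise, $\rho u\le\Gamma$ and $\rho\le R$ give
\[
u\le\frac\Gamma\rho<r,\qquad \frac{Ru}r\le\frac{R\Gamma}{\rho r}<\rho\le\Gamma .
\]
Choose $\theta:=\|\lambda\|_2\sqrt{Rr/\Gamma}\ge\|\lambda\|_2$, so that $\delta=\sigma\Gamma=R\|\lambda\|_2^2/\theta$. On the event of Lemma~\ref{lem:cert}, let $t\in T$ satisfy $Wt\le0$. Then $\ip{W^\top\mu}t\le0$. By \eqref{eq:decomp}, \eqref{eq:binary} and \eqref{eq:load} with $\alpha=1$,
\begin{align*}
\ip\lambda t&\le R\|\tau\|_\infty+R\sigma\sum_\ell N_\ell p_\ell+|\ip\zeta t|\\
&\le\frac{\sigma R}r+\frac{2R\|\lambda\|_2^2}\theta+\frac{\sigma Ru}r+|\ip\zeta t|
\ \le\ 4\delta+|\ip\zeta t|.
\end{align*}
By \eqref{eq:noise} and Lemma~\ref{lem:widths}(c), $|\ip\zeta t|\lesssim\delta$. Now apply \eqref{eq:dual}.
\end{proof}

\subsection{Limits of simultaneous preservation}

An \emph{aggregation with $k$ rows} is a random polyhedron
\[
P=\{t\in\R^m:\ip{c_j}t\le d_j,\ j=1,\dots,k\},
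\]
with arbitrary real $c_j$ and $d_j$, whose law may depend on $A$, $b$ and $S$ but not on $f$. Its value is
\[
\ROPT_P:=\inf\{f(x):x\in S,\ Ax-b\in P\}.
\]
All the projections above have this form. Independence from $f$ is essential, since the single inequality $\ip{\lambda_\star}t\le0$ preserves the value exactly.

Both lower bounds use the following lemma. It says that if few rows give a coordinate large weight, a violation in that coordinate can be hidden by decreasing a few other coordinates.

\begin{lem}\label{lem:cover}
Let $m\ge64k$ and $0<a\le1/4$. Let $w_j\in\R^m$ be at most $k$ vectors, and let $D\subseteq\{1,\dots,m\}$ with $|D|\ge m/2$. Suppose that $w_{ji}\ge-2$ for all $j$ and all $i\in D$, and that $w_{ji}>1/(2a)$ for at most $m/(16a)$ pairs $(j,i)$. Then, for at least $m/5$ indices $i$, there is $z\in\R^m$ with
\[
z_i=a,\qquad\|z\|_1\le\tfrac12,\qquad\ip{w_j}z\le1\ \text{ for all }j.
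\]
\end{lem}

\begin{proof}
Let $H_i:=\{j:w_{ji}>1/(2a)\}$, and let $\pi(j)$ maximize $w_{ji}$ over $i\in D$. At most $m/4$ indices have $|H_i|>1/(4a)$. Hence at least $m/2-m/4-k>m/5$ indices $i\in D$ satisfy $|H_i|\le1/(4a)$ and differ from every $\pi(j)$. For such an $i$, put
\[
z:=ae_i-a\sum_{j\in H_i}e_{\pi(j)}.
\]
Then $z_i=a$ and $\|z\|_1\le a+1/4\le1/2$. If $j\notin H_i$, then $\ip{w_j}z\le1/2+2a|H_i|\le1$. If $j\in H_i$, then $\ip{w_j}z\le a(w_{ji}-w_{j\pi(j)})+2a|H_i|\le1/2$.
\end{proof}

In both instances below, $S=\{x\ge0:\ip\one x=1\}$ and $b=0$. Thus $T$ is the convex hull of the columns of $A$, which will include all the vectors $\pm e_i$. The linear objective
\[
f_i(x):=-(Ax)_i
\]
then has $\OPT_\le=0$ and $\lambda_\star=e_i$. Any point $t\in T\cap P$ shows that $\ROPT_P\le-t_i$ for this objective.

\begin{thm}\label{thm:lb}
For every $k\ge4$ there are $A$, $b$ and $S$, with $\rho=1$ and $\mathcal E(AS)\lesssim\log k$, such that the following holds. For every aggregation $P$ with $k$ rows, there is a linear objective with $\|\lambda_\star\|_1\le1$ and
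\[
\P\left(|\ROPT_P-\OPT_\le|\ge\frac{k^{-1/3}}{32}\right)\ge\frac1{20}.
\]
\end{thm}

\begin{proof}
Let $m$ be a power of two with $64k\le m<128k$. Index the coordinates by the field $\mathbb F_m$, and fix a nontrivial additive character $\chi:\mathbb F_m\to\{\pm1\}$. Let $\Omega$ be the list of the $m^4$ vectors $(\chi(q(i)))_{i\in\mathbb F_m}$, where $q$ runs over the polynomials of degree at most three. This is the standard construction of four-wise independent signs. Adding a suitable constant to $q$ shows that a uniform $\omega\in\Omega$ has the same law as $-\omega$.

For $c\ne0$ we have $\E\ip c\omega^2=\|c\|_2^2$ and $\E\ip c\omega^4\le3\|c\|_2^4$. The Paley--Zygmund inequality and symmetry give
\begin{equation}\label{eq:PZ}
\P_\omega\bigl(\ip c\omega\ge\|c\|_2/2\bigr)\ge\tfrac12\cdot\tfrac{(3/4)^2}{3}=\tfrac3{32}.
\end{equation}
Let the columns of $A$ be $0$, the vectors $\pm e_i$, and the vectors $t_\omega:=(\omega-\one)/(2\sqrt m)$ for $\omega\in\Omega$. All have norm at most one, so Lemma~\ref{lem:widths}(b) gives $\mathcal E(AS)\lesssim\log k$.

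Suppose that the conclusion fails for some $P$. We first show that $P$ keeps each feasible column with high probability. Let $Ae_s\le0$, and consider the objective $-Mx_s$ with $M>0$. It has $\OPT_\le=-M$ and $\lambda_\star=0$. If $Ae_s\notin P$, then either the projected problem is infeasible, or by compactness the maximum of $x_s$ over its feasible set is less than one. In both cases the error exceeds $k^{-1/3}/32$ for all large $M$. Letting $M\to\infty$ gives $\P(Ae_s\notin P)\le1/20$.

By Markov's inequality, with probability at least $1-(1+32/3+2)/20>3/10$, the following all hold:
\begin{itemize}
\item $0\in P$;
\item the fraction of $\omega\in\Omega$ with $t_\omega\notin P$ is less than $3/32$;
\item the set $D:=\{i:-e_i\in P\}$ has at least $m/2$ elements.
\end{itemize}
Fix such a $P$. Rows with $c_j=0$ are vacuous, since $0\in P$, and we discard them. Put $o:=-\one/(4\sqrt m)$, so that $t_\omega=2o+\omega/(2\sqrt m)$. By \eqref{eq:PZ}, each row $j$ admits an $\omega$ with $t_\omega\in P$ and $\ip{c_j}\omega\ge\|c_j\|_2/2$. Therefore
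\[
d_j\ge2\ip{c_j}o+\frac{\|c_j\|_2}{4\sqrt m}.
\]
Average this inequality with $d_j\ge0$, and separately with $d_j\ge-c_{ji}$ for $i\in D$. This gives
\[
d_j-\ip{c_j}o\ge\frac{\|c_j\|_2}{8\sqrt m},\qquad
d_j-\ip{c_j}o\ge-\frac{c_{ji}}2\quad(i\in D).
\]
So the vectors $w_j:=c_j/(d_j-\ip{c_j}o)$ satisfy $\|w_j\|_2^2\le64m$ and $w_{ji}\ge-2$ for $i\in D$. Also, $o+z\in P$ exactly when $\ip{w_j}z\le1$ for all $j$.

Take $a:=k^{-1/3}/16$. The number of entries $w_{ji}>1/(2a)$ is at most $k\cdot64m\cdot4a^2=m/(16a)$, so Lemma~\ref{lem:cover} applies. For each index $i$ that it provides, $o+z\in P$. Moreover $o+z\in T$, since it is the midpoint of $2o=\E t_\omega$ and $2z$, and $\|2z\|_1\le1$. Finally,
\[
(o+z)_i=a-\frac1{4\sqrt m}\ge a-\frac1{32\sqrt k}\ge\frac{k^{-1/3}}{32}.
\]
Averaging over $i$, some $f_i$ has error at least $k^{-1/3}/32$ with probability at least $\frac3{10}\cdot\frac15>\frac1{20}$. This is a contradiction.
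\end{proof}

\begin{thm}\label{thm:lbrelax}
For every $k\ge4$ and $1\le R\le k$ there are $A$, $b$ and $S$, with $\rho=1$, $\sup_{t\in T}\|t\|_1=R$ and $\mathcal E(AS)\lesssim\log k$, such that the following holds. For every aggregation $P$ with $k$ rows that always gives a relaxation of \eqref{eq:prob}, there is a linear objective with $\|\lambda_\star\|_1=1$ and
\[
\P\left(\OPT_\le-\ROPT_P\ge\frac1{16}\sqrt{\frac Rk}\right)\ge\frac15 .
\]
\end{thm}

\begin{proof}
Let $m:=64k^2$ and $o:=-R\one/(2m)$. Let the columns of $A$ be $2o$ and the vectors $\pm e_i$. They have Euclidean norm at most one, and $\|2o\|_1=R$. Lemma~\ref{lem:widths}(b) bounds $\mathcal E(AS)$. As before, $o+z\in T$ whenever $\|z\|_1\le1/2$.

By hypothesis $P$ contains $K:=\{t\in T:t\le0\}$, and $o$ is an interior point of $K$. After discarding zero rows, we may thus write $P=\{o+z:\ip{w_j}z\le1\text{ for all }j\}$. Since $o-e_i/2\in K$, we have $w_{ji}\ge-2$ for all $i$ and $j$.

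Take $a:=\frac18\sqrt{R/k}\le\frac18$. Suppose that some $w_j$ has at least $4am/R$ entries larger than $1/(2a)$. Choose a set $B$ of $\lceil4am/R\rceil\le m/R$ such entries, and let $z:=R\one_B/(2m)$. Then $o+z\in K$ but $\ip{w_j}z>1$, which is impossible. So there are at most $4akm/R=m/(16a)$ such entries in total.

Apply Lemma~\ref{lem:cover} with $D=\{1,\dots,m\}$. For at least $m/5$ indices $i$, it gives a point of $T\cap P$ whose $i$-th coordinate is $a-R/(2m)\ge a/2$. Averaging over the objectives $f_i$ completes the proof.
\end{proof}

\begin{rem}
Fix $u$. On the instance of Theorem~\ref{thm:lb}, Theorem~\ref{thm:main} gives error $O(k^{-1/3}\log k)$. On the instance of Theorem~\ref{thm:lbrelax}, Theorem~\ref{thm:relax} gives $O(\sqrt{R/k}\,\log k)$. Both are therefore within a factor $O(\log k)$ of the best possible on these instances.

On the first instance, Theorem~\ref{thm:gauss} preserves the dual bound alone with error $O(\sqrt{\log k/k})$, so no aggregation can make that rate two-sided. Taking $R=k$ in the second shows that no aggregation that always gives a relaxation can satisfy Theorem~\ref{thm:main}.
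\end{rem}

\section{Conclusion}\label{sec:concl}

A Gaussian projection of inequalities preserves the dual bound at the same rate as for equalities, but over a compact set its value converges to that of the equality-constrained problem. Skewed rows with a small shift preserve both bounds. The optimal exponent of $k$ is then $1/3$, and the exponent $1/2$ returns at the cost of the square root of the $\ell_1$-radius.

Some questions are not settled here. A factor $\log k$ separates the upper and lower bounds. We have not shown that the norm $\|\lambda_\star\|_{3/2}$ or the power of $\Gamma$ in Theorem~\ref{thm:main} is optimal. Theorem~\ref{thm:lb} concerns guarantees that depend on the objective only through $\lambda_\star$, as \eqref{eq:DX} does, and its proof uses objectives with large coefficients. Faster rates might be possible for objectives with a bounded Lipschitz constant, or for formulations with auxiliary variables.

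\appendix
\section{Remaining proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:widths}]
Let $F(y):=\E\sup_{t\in T}\sum_i\varepsilon_iy_it_i$, where the $\varepsilon_i$ are independent uniform signs. The function $F$ is sublinear and even in each coordinate, hence coordinatewise nondecreasing on $\R^m_+$. Let $\eta$ have independent standard exponential coordinates, independent of $g$. Then $w(T)=\E F(g)$, and Lemma~\ref{lem:tal} gives $\mathcal E(T)\asymp\E F(\xi)=\E F(\eta)$.

(a) The variable $\sqrt{2\eta_i}\,g_i$ has characteristic function $1/(1+s^2)$, so it has the law of $\xi_i$. By monotonicity,
\[
\E F(\xi)\le\E\max_i\sqrt{2\eta_i}\cdot w(T)\lesssim\sqrt{\log(2m)}\,w(T).
\]

(b) The expected suprema in Lemma~\ref{lem:tal} do not change under convex hulls, so we may assume $|T|\le N$. Taking $T_j=T$ for all $j\ge1$ with $2^{2^j}\ge N$ gives $\gamma_p\lesssim\rho(\log(2N))^{1/p}$ in either norm.

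(c) Since $\P(|g_i|>s)\le e^{-s^2/2}$, we may couple $g$ and $\eta$ so that $|g_i|\le\sqrt{2\eta_i}\le M+\eta_i/M$ for every $M>0$. Hence
\[
w(T)\le MF(\one)+\E F(\eta)/M\lesssim MR+\mathcal E(T)/M.
\]
Optimizing over $M$ gives $\gamma_2(T,\|\cdot\|_2)\lesssim\sqrt{R\,\mathcal E(T)}$. Also $\rho\sqrt u\le\sqrt{R\rho u}\le\sqrt{R\Gamma}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:counts}]
(a) Since $e^y\le1+2y$ on $[0,1]$, we have $\E e^{X/\beta}\le e^{2\E X/\beta}$. Apply Markov's inequality.

(b) For fixed $z$, the variable $X_z:=\ip{V-\E V}z$ is a sum of independent centered terms bounded by $\|z\|_\infty$. Its variance is at most $\nu\|z\|_2^2$. Bernstein's inequality gives, for all $s\ge0$,
\[
\P\bigl(|X_z|>\sqrt{2\nu s}\,\|z\|_2+s\|z\|_\infty\bigr)\le2e^{-s}.
\]
Since $X_z$ is linear in $z$, Lemma~\ref{lem:dir} applies with the metrics induced by $\sqrt{2\nu}\,\|\cdot\|_2$ and $\|\cdot\|_\infty$. The diameter of $T$ in $\ell_2$ and in $\ell_\infty$ is at most $2\rho$. So $\sup_t|X_t-X_{t_0}|\lesssim\sqrt\nu\,\Gamma_2+\Gamma$, except with probability $e^{-u}$. The displayed inequality with $z=t_0$ and $s=u$ bounds $|X_{t_0}|$ in the same way, except with probability $2e^{-u}$.
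\end{proof}

\end{document}
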